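# Moment-Based Domain Adaptation Without Smoothness: Entropy Suffices When Moments Are Compared in Relative Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Zellinger bounds the $L^1$-difference of two densities on the unit cube by the differences of their first $m$ marginal moments. The densities must have nearly maximal entropy and bounded, smooth logarithms. We ask whether these regularity conditions are needed because few moments are known, or only because of the way the moments are compared.

We show that the second explanation is correct. Suppose that, in coordinate $i$, the expectations of all nonnegative polynomials of degree at most $m$ agree up to a factor $e^{\rho_i}$. If both entropies are within $\epsilon$ of their maxima, then
$$\|p-q\|_{L^1}\le 9\sqrt{\log(3m)\textstyle\sum_i\rho_i}+\sqrt{8\epsilon}$$
with no further assumption. The square root is optimal. We also obtain a learning bound in terms of sample moments under the entropy condition alone. The restriction to marginal moments is essential: the analogous statement for means and covariance matrices on the unit square fails with every modulus of continuity.

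## 1 Motivation and General Idea

Moment-based algorithms for domain adaptation search for a representation in which source and target data have similar moments. Zellinger's thesis [21, Chapter 3] justifies this by a local bound of the form
$$\|p-q\|_{L^1}\le C_m\|\boldsymbol\mu_p-\boldsymbol\mu_q\|_1+\sqrt{8\epsilon}.\tag{1}$$
Here $\boldsymbol\mu_p,\boldsymbol\mu_q$ are the marginal moments up to order $m$, and $C_m$ is exponential in $m$. Four conditions are imposed. Condition (A1) says that the entropy of each density is within $\epsilon$ of the largest value its moments allow. Conditions (A2)–(A4) bound the log-densities and the derivatives of the marginal log-densities.

The thesis motivates (A2)–(A4) by two narrow truncated Normal densities. They have maximal entropy and nearly equal moments, yet they barely overlap. This example excludes every norm of $\boldsymbol\mu_p-\boldsymbol\mu_q$ from a uniform bound. However, the moments do reveal the difference. If $a$ is the mean of the first density, the two expectations of $(x-a)^2$ are both small, but their *ratio* is large. This suggests our question: *does the entropy condition alone suffice if moments are compared by ratios?*

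The difficulty is that maximum entropy densities can have many peaks, whose masses and widths live on unrelated scales. We use the moments to cut the unit interval into cells of length $\ell(x)$. We prove that $(3m)^8/\ell$ majorizes every maximum entropy density with comparable moments. The logarithmic gap to this majorant has expectation $O(\log m)$ under *every* measure sharing the moments of that density, including atomic measures. Both the stability bound and the learning bound follow from this estimate.

Section 2 discusses earlier results and Section 3 states the problem. Section 4 contains the stability bound and its limits, and Section 5 the learning bound. The proofs are collected in Section 6, and Section 7 lists what remains open.

## 2 Related Work

The closest results are Eq. (1) and its sample version [21, 23]. They rest on the local estimates of Barron and Sheu [2], whose constants depend on the supremum norm of a log-density. Zellinger and Moser [22] later bounded the $L^1$-error of recovery from moments under Sobolev conditions. From [21] we take the problem setting, the reduction to maximum entropy densities by Pinsker's inequality, and the use of the risk bound of Ben-David et al. [3].

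Stability up to the boundary of the moment space is known in two other settings. Straszak and Vishnoi [16] prove a square-root bound in the Euclidean norm for distributions on finite subsets of a lattice. The example above rules out such a bound for densities. Bubeck and Eldan [6] prove self-concordance of the entropic barrier, which gives affine-invariant local stability for first moments on a convex body. Their argument uses log-concavity, which fails for polynomial exponential families.

Our distance is Thompson's metric [17] on the moment cone. Logarithmic comparisons of covariance matrices have been used for domain adaptation by Morerio, Cavazza and Murino [14]. Our main classical tool is the Chebyshev–Markov–Stieltjes inequality [12, 13].

Hellinger bounds without smoothness are available for $\rho$-estimators [1] and minimum distance estimators [8], but these are not defined through the sample moments. General bounds for maximum likelihood [11, 20] assume control of bracketing entropy. Theorem 4 below treats the unrestricted moment-matching estimator without such an assumption. Its proof borrows the lower truncation of log-likelihood ratios from Wong and Shen [20].

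## 3 Problem Formulation

Fix $m\ge2$. Let $\mathbb R_m[x]$ be the polynomials of degree at most $m$, and let $\mathcal P_+$ be its nonzero elements that are nonnegative on $[0,1]$. We identify densities with measures and samples with their empirical measures.

A probability measure $p$ on $[0,1]^d$ with marginals $p_1,\dots,p_d$ is *nondegenerate* if $\int S\,dp_i>0$ for all $S\in\mathcal P_+$ and all $i$. Every density is nondegenerate. So is, almost surely, a sample of size $k>m$ drawn from a density.

For such $p$, there is a unique density $p^*$ of maximal differential entropy $h$ with the same marginal moments up to order $m$. It is the product of the one-dimensional maximizers $p_i^*=e^{P_i}$, where $P_i\in\mathbb R_m[x]$ [18, 21]. For a density $p$, the entropy condition of [21] reads
$$h(p^*)-h(p)=d_{\rm KL}(p,p^*)\le\epsilon.\tag{A1}$$

**Problem.** Find an explicit distance between the moments that bounds $\|p-q\|_{L^1}$, and hence the target risk, uniformly over all densities satisfying (A1).

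## 4 Approach by Relative Comparison of Moments

### 4.1 The Relative Moment Distance

**Definition 1 (Relative Moment Distance).** For nondegenerate $p$ and $q$, let
$$d_{\rm R}(p,q)=\sum_{i=1}^d\rho_i,\qquad \rho_i=\sup_{S\in\mathcal P_+}\left|\log\frac{\int S\,dp_i}{\int S\,dq_i}\right|.$$

This pseudo-metric vanishes exactly when the marginal moments up to order $m$ agree, so it is a moment distance in the sense of [21].

It is also easy to compute. Put $(w_1,w_2)=(1,x(1-x))$ for even $m$ and $(w_1,w_2)=(x,1-x)$ for odd $m$. By the Markov–Lukács theorem [15], every $S\in\mathcal P_+$ has the form
$$S=w_1T_1^2+w_2T_2^2,\qquad \deg(w_jT_j^2)\le m.\tag{2}$$
Let $H_j(p_i)$ be the Hankel matrix of the quadratic form $T\mapsto\int w_jT^2dp_i$. Then $\rho_i$ is the largest value of $|\log\tau|$ over the eigenvalues $\tau$ of $H_j(q_i)^{-1}H_j(p_i)$, $j=1,2$. For the order $m=5$ used in [21], these are two $3\times3$ eigenvalue problems.

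**Example 1.** Let $m=2$, and truncate Normal densities of variance $\sigma^2$ and means $\frac12$ and $\frac12+\tau\sigma$ to $[0,1]$. As $\sigma\to0$, all moment differences vanish. The eigenvalue formula gives $d_{\rm R}\to2\operatorname{arsinh}(|\tau|/2)$, so $d_{\rm R}$ measures the shift in units of $\sigma$.

### 4.2 Stability of High-Entropy Distributions

Our main result solves the problem of Section 3. It is proved in Subsection 6.4.

**Theorem 1 (Uniform Stability).** *Let $p,q$ be nondegenerate probability measures on $[0,1]^d$. If all $\rho_i\le1$, then*
$$d_{\rm KL}(p^*,q^*)+d_{\rm KL}(q^*,p^*)\le80\log(3m)\,d_{\rm R}(p,q).\tag{3}$$
*Without any restriction on the $\rho_i$,*
$$\|p^*-q^*\|_{L^1}\le9\sqrt{\log(3m)\,d_{\rm R}(p,q)}.\tag{4}$$
*In particular, all densities $p,q$ satisfying* (A1) *obey*
$$\|p-q\|_{L^1}\le9\sqrt{\log(3m)\,d_{\rm R}(p,q)}+\sqrt{8\epsilon}.\tag{5}$$

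The densities in Eq. (5) may vanish, be unbounded or be discontinuous. Their moments may lie arbitrarily close to the boundary of the moment space.

Eq. (1) is linear in the moment distance, whereas Eq. (5) has a square root. This cannot be avoided, as we show in Subsection 6.5.

**Proposition 2 (Optimal Exponent).** *Let $m\ge3$ be odd and $d=1$. There are $c_m>0$ and pairs of distinct maximum entropy densities $p,q$ with arbitrarily small $d_{\rm R}(p,q)$ such that*
$$\|p-q\|_{L^1}\ge c_m\sqrt{d_{\rm R}(p,q)}.$$

### 4.3 Failure for Mixed Moments

In [21], mixed moments are omitted mainly for efficiency. Here their omission is necessary. For densities on $[0,1]^2$, let
$$d_{\rm R}^{\rm mix}(p,q)=\sup_S\left|\log\frac{\int Sp}{\int Sq}\right|,$$
where $S$ ranges over the nonzero polynomials of total degree at most two that are nonnegative on the square.

**Theorem 3 (Instability for Mixed Moments).** *For every $\eta>0$ there are densities $p,q$ on $[0,1]^2$, each of maximal entropy given its mean and covariance matrix, such that*
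$$d_{\rm R}^{\rm mix}(p,q)\le\eta\qquad\text{and}\qquad\|p-q\|_{L^1}\ge2-\eta.$$

Thus Theorem 1 breaks down when the single monomial $x_1x_2$ is added to both the distance and the entropy condition. The construction is in Subsection 6.6.

## 5 A Learning Bound Without Smoothness

To pass to samples, we compare a density with the maximum entropy density of its sample moments. Write $d_{\rm H}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. In this section, $C$ denotes an absolute constant.

**Theorem 4 (Estimation from Sample Moments).** *Let $p$ be a density on $[0,1]^d$ satisfying* (A1). *Let $X_p$ be a sample of size $k>m$ drawn from $p$, and let $\hat p=(X_p)^*$. Then*
$$\mathrm E\,d_{\rm H}^2(p,\hat p)\le4\epsilon+C\,\frac{dm\log^2k}{k}.$$

**Theorem 5 (Learning Bound).** *Let $p,q$ be densities on $[0,1]^d$ satisfying* (A1), *with labeling functions $l_p,l_q:[0,1]^d\to[0,1]$. Let $\mathcal F$ be a class of binary classifiers of finite VC-dimension, and put*
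$$\lambda^*=\inf_{f\in\mathcal F}\Big(\int|f-l_p|\,p+\int|f-l_q|\,q\Big).$$
*Let $X_p,X_q$ be samples of size $k>m$ drawn from $p,q$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\begin{aligned}\int|f-l_q|\,q\le{}&\frac1k\sum_{x\in X_p}|f(x)-l_p(x)|+C\sqrt{\frac{\mathrm{VC}(\mathcal F)\log k+\log(2/\delta)}{k}}+\lambda^*\\&+9\sqrt{\log(3m)\,d_{\rm R}(X_p,X_q)}+C\sqrt{\frac1\delta\Big(\epsilon+\frac{dm\log^2k}{k}\Big)}.\end{aligned}$$

Both proofs are in Subsection 6.7. As in [21, Section 3.5], the target sample enters only through $dm$ moments. The bound there also requires (A2)–(A4), a sample size exponential in $m$, and an exponentially small moment difference. None of these is needed here. In exchange, the moment distance appears under a square root, $\epsilon$ is divided by $\delta$, and the sampling term has an additional logarithm.

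## 6 Proofs

Throughout, $L=\log(3m)$.

### 6.1 Classical Tools

For linear functionals on $\mathbb R_m[x]$, write $\mu\preceq\mu'$ if $\mu(S)\le\mu'(S)$ for all $S\in\mathcal P_+$. Call $\mu$ *interior* if $\mu(1)=1$ and $\mu>0$ on $\mathcal P_+$. Let $\mathcal V(\mu)$ be the set of nonnegative measures on $[0,1]$ that represent $\mu$. We use three known facts.

**(F1)** If $\mu\succeq0$, then $\mathcal V(\mu)\neq\varnothing$ [12, 15].

**(F2)** *Chebyshev–Markov–Stieltjes inequality* [12, Chapter III], [13, Chapter IV]. For interior $\mu$ and $x\in[0,1]$, there is $\nu_x\in\mathcal V(\mu)$ such that all $\nu\in\mathcal V(\mu)$ satisfy
$$\nu_x([0,x))\le\nu([0,x))\le\nu([0,x])\le\nu_x([0,x]).$$
For $x\in\{0,1\}$, one takes a measure with maximal mass at $x$.

**(F3)** *Markov's inequality* [4]. For $R\in\mathbb R_m[x]$ and a compact interval $J$, we have $\max_J|R'|\le2m^2|J|^{-1}\max_J|R|$.

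Suppose that $R$ maps $J$ into an interval of length $\omega$. Subtract the midpoint of that interval, apply (F3) repeatedly, and use Taylor's formula. For $x\in J$ and $y\in\mathbb R$, this gives
$$|R'(x)|\le\frac{m^2\omega}{|J|},\qquad|R(y)-R(x)|\le\frac\omega2\Big(e^{2m^2|y-x|/|J|}-1\Big).\tag{6}$$

For interior $\mu$, call $S\in\mathcal P_+$ *normalized* if $\mu(S)=1$, and define
$$K(x)=\max\{S(x):S\text{ normalized}\}.$$
The normalized polynomials form a compact set containing $1$, so $K$ is continuous and $K\ge1$. The function $1/K$ is the Christoffel function of the truncated moment problem. Its properties below are classical.

**Lemma 1.** *Let $\mu$ be interior.*

(a) *$\max_{\nu\in\mathcal V(\mu)}\nu(\{x\})=1/K(x)$.*

(b) *There is $\bar K\in\mathcal P_+$ with $K\le\bar K$ and $\mu(\bar K)=m+1$.*

(c) *If $\nu,\nu'\in\mathcal V(\mu)$ and $I$ is $[0,x)$ or $[0,x]$, then $|\nu(I)-\nu'(I)|\le1/K(x)$.*

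(d) *The total variation of $1/K$ is at most $2$.*

**Proof.** For (a), note that $\nu(\{x\})S(x)\le1$ for normalized $S$. Conversely, $\mu-\delta_x/K(x)\succeq0$ has a representing measure by (F1).

For (b), choose orthonormal bases $(T_{jr})_r$ for the two forms $T\mapsto\mu(w_jT^2)$ in Eq. (2). Together they have $m+1$ elements. Put $\bar K=\sum_{j,r}w_jT_{jr}^2$. The Cauchy–Schwarz inequality gives $w_jT_j^2\le\mu(w_jT_j^2)\bar K$ on $[0,1]$, and hence $S\le\mu(S)\bar K$.

For (c) and (d), let $F_-(x)=\min_\nu\nu([0,x))$ and $F_+(x)=\max_\nu\nu([0,x])$ over $\nu\in\mathcal V(\mu)$. Both functions are nondecreasing with values in $[0,1]$. By (F2), $F_+(x)-F_-(x)=\nu_x(\{x\})$ is the largest possible mass at $x$. So $F_+-F_-=1/K$, which proves both claims. ∎

### 6.2 A Partition Adapted to the Moments

**Lemma 2.** *For interior $\mu$ there are points $0=x_0<\dots<x_N=1$ such that the cells $J_j=[x_j,x_{j+1}]$ and the values $\kappa_j=K(x_j)$ have the following properties.*

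(a) *$\kappa_j/4\le K\le4\kappa_j$ on $J_j$.*

(b) *$\sum_{j<N}1/\kappa_j\le4$.*

(c) *If $N\ge2$, every cell contains points $y,y'$ with $K(y)=2K(y')$.*

(d) *The lengths of adjacent cells differ by a factor of at most $9m^2$.*

**Proof.** Put $t_0=0$. Let $t_{j+1}$ be the first point after $t_j$ where $K/K(t_j)\in\{\frac12,2\}$, if there is one. By uniform continuity of $\log K$, the sequence ends at some $t_n$. Put $N=\max\{n,1\}$, $x_j=t_j$ for $j<N$, and $x_N=1$. Then (a) and (c) hold by construction.

For $j<n$ we have $|1/K(t_{j+1})-1/K(t_j)|\ge1/(2\kappa_j)$. So (b) follows from Lemma 1(d) if $n\ge1$, and it is trivial if $n=0$.

For (d), let $J,J'$ be adjacent cells, in either order, with common endpoint $x$. By construction, $K\le4K(x)$ on $J$, and some $y\in J'$ satisfies $|K(y)-K(x)|\ge K(x)/2$. Every normalized $S$ maps $J$ into $[0,4K(x)]$. Hence Eq. (6) yields
$$\tfrac12K(x)\le\sup_{S\text{ normalized}}|S(y)-S(x)|\le2K(x)\big(e^{2m^2|J'|/|J|}-1\big).$$
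Therefore $|J'|/|J|\ge\log(5/4)/(2m^2)\ge1/(9m^2)$. ∎

Define $\ell=|J_j|$ on $[x_j,x_{j+1})$ and $\ell(1)=|J_{N-1}|$. We have no bound on the number of cells, but (a) and (b) give
$$\int_0^1\frac{dx}{K(x)\ell(x)}\le16.\tag{7}$$

### 6.3 A Common Majorant of Maximum Entropy Densities

The next lemma is the central estimate.

**Lemma 3.** *Let $\mu,\mu'$ be interior with $\frac12\mu\preceq\mu'\preceq\frac32\mu$. Let $\ell$ be constructed from $\mu$, and put $M=8L-\log\ell$. Then the maximum entropy density $e^P$ of $\mu'$ satisfies*
$$P\le M\ \text{ on }[0,1],\qquad\int(M-P)\,d\nu\le23L\quad\text{for all }\nu\in\mathcal V(\mu').$$

**Proof.** Let $K$ and $K'$ belong to $\mu$ and $\mu'$. Then $\frac23K\le K'\le2K$, and Lemma 1(b) gives
$$\int Ke^P\le\mu'(\bar K)\le\tfrac32(m+1).\tag{8}$$

*Step 1: the integral.* By Jensen's inequality and Eqs. (7) and (8),
$$\int(-\log\ell-P)\,e^P=\int e^P\log\frac{e^{-P}}{K\ell}+\int e^P\log K\le\log\big(24(m+1)\big)\le3L.$$
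Now replace the measure $e^Pdx$ by any $\nu\in\mathcal V(\mu')$. The integral of $P$ is unchanged. By Lemma 2(d), the step function $\log\ell$ jumps by at most $2L$ at each of $x_1,\dots,x_{N-1}$. By Lemma 1(c) for $\mu'$ and Lemma 2(b), its integral changes by at most
$$\sum_{j=1}^{N-1}\frac{2L}{K'(x_j)}\le3L\sum_{j=1}^{N-1}\frac1{\kappa_j}\le12L.$$
Thus
$$\int(-\log\ell-P)\,d\nu\le15L,\tag{9}$$
which is the second claim.

*Step 2: the pointwise bound.* Let $A=\max_j\max_{J_j}(P+\log|J_j|)$, attained at a point $z$ of the cell $J=J_j$. We must show $A\le8L$, so assume $A>0$ and put $B=A+15L$.

The function $G=A-\log\ell-P$ is nonnegative. By Eq. (9), $\int G\,d\nu\le B$ for every $\nu\in\mathcal V(\mu')$. Choosing $\nu$ with maximal mass at a given point gives $G\le BK'\le2BK$ everywhere. In particular,
$$0\le P(z)-P\le8B\kappa_j$$
in the interior of $J$, and by continuity on $J$.

By Eq. (6), $|P'|\le8m^2B\kappa_j/|J|$ on $J$. Hence $P\ge P(z)-1$ on a subinterval of $J$ of length $|J|/(8m^2B\kappa_j)$. Restricting the integral in Eq. (8) to this subinterval gives
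$$\tfrac32(m+1)\ge\frac{\kappa_j}4\cdot\frac{|J|}{8m^2B\kappa_j}\cdot\frac{e^{A-1}}{|J|}.$$
Both $|J|$ and $\kappa_j$ cancel, and we obtain
$$\frac{e^A}{A+15L}\le48e\,(m+1)m^2\le200m^3.$$
The left-hand side increases with $A\ge0$. At $A=8L$ it equals $(3m)^8/(23L)\ge(3m)^7/23>200m^3$. Hence $A<8L$. ∎

### 6.4 Uniform Stability

**Proof of Theorem 1.** First let $d=1$ and $0<\rho=d_{\rm R}(p,q)\le1$; the case $\rho=0$ is trivial. Let $\mu_p,\mu_q$ be the moment functionals, and write $p^*=e^P$ and $q^*=e^Q$. Put
$$\mu=\tfrac12(\mu_p+\mu_q),\qquad\theta=\tanh(\rho/2)\le\tfrac12.$$
By the definition of $\rho$, we have $|\mu_p(S)-\mu_q(S)|\le2\theta\mu(S)$ for all $S\in\mathcal P_+$. So Lemma 3 applies to both $\mu_p$ and $\mu_q$, with the same majorant $M$.

The same inequality shows that $\mu\pm(\mu_p-\mu_q)/(2\theta)\succeq0$. By (F1), these functionals are represented by probability measures $\nu_\pm$. Then
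$$\tfrac{1+\theta}2\nu_++\tfrac{1-\theta}2\nu_-\in\mathcal V(\mu_p),\qquad\tfrac{1-\theta}2\nu_++\tfrac{1+\theta}2\nu_-\in\mathcal V(\mu_q).$$
Since $M-P$ and $M-Q$ are nonnegative, Lemma 3 bounds both $\int(M-P)\,d\nu_-$ and $\int(M-Q)\,d\nu_+$ by $46L/(1-\theta)$. It follows that
$$\begin{aligned}d_{\rm KL}(p^*,q^*)+d_{\rm KL}(q^*,p^*)&=(\mu_p-\mu_q)(P-Q)\\&=\theta\int(P-Q)\,d\nu_++\theta\int(Q-P)\,d\nu_-\\&\le\theta\int(M-Q)\,d\nu_++\theta\int(M-P)\,d\nu_-\\&\le\frac{92L\theta}{1-\theta}=46L(e^\rho-1)\le80L\rho.\end{aligned}$$

For general $d$, Eq. (3) follows because $d_{\rm KL}$ is additive over products. By Pinsker's inequality $\|p-q\|_{L^1}^2\le2d_{\rm KL}(p,q)$, Eq. (3) implies Eq. (4). If some $\rho_i>1$, the right-hand side of Eq. (4) exceeds $2$ and there is nothing to prove. Finally, (A1) and Pinsker's inequality bound $\|p-p^*\|_{L^1}$ and $\|q-q^*\|_{L^1}$ by $\sqrt{2\epsilon}$, which gives Eq. (5). ∎

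### 6.5 Optimality of the Exponent

**Proof of Proposition 2.** Both distances are invariant under an affine change of the underlying interval. We therefore work on $[-r,r]$ with $r$ large. The constants $c,C>0$ depend only on $m$.

Let $p\propto e^{-y^{m-1}}$, and let $\Pi$ be the monic polynomial of degree $m$ that is orthogonal in $L^2(p)$ to all polynomials of lower degree. Its coefficients converge as $r\to\infty$, so $|\Pi(y)|\le2|y|^m+C$. Put $s=1/(4r)$ and $q\propto pe^{s\Pi}$. Both $p$ and $q$ are maximum entropy densities.

On $[-r,r]$ we have $s|\Pi|\le y^{m-1}/2+C$. Since $|e^u-1-u|\le u^2e^{|u|}$ and $\int\Pi p=0$, the normalizing constant of $q$ is $1+O(s^2)$, and
$$|q-p-s\Pi p|\le Cs^2(1+y^{2m})\,e^{-y^{m-1}/2}.\tag{10}$$
In particular, $\|p-q\|_{L^1}\ge c/r$.

Let $S=\sum_ja_jy^j$ be nonnegative on $[-r,r]$, and put $a=\max_j|a_j|$. Equivalence of norms gives $\int Sp\ge c\int_{-1}^1|S|\ge ca$. Since $m$ is odd, the inequalities $S(\pm r)\ge0$ force $|a_m|\le ma/r$. By orthogonality and Eq. (10),
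$$\Big|\int S(q-p)\Big|\le s|a_m|\int\Pi^2p+Cs^2a\le\frac{Ca}{r^2}.$$
Thus $d_{\rm R}(p,q)\le C/r^2$. ∎

### 6.6 Instability for Mixed Moments

We construct densities with a peak on each coordinate axis and a small mass at the corner. The corner mass prevents nonnegative quadratics from resolving the positions of the peaks.

**Proof of Theorem 3.** Fix $\gamma\in(0,1)$ and let $n\to\infty$. Put $W=e^n\sqrt{\pi/n}$ and $t=e^{2\gamma W}$. For $c\in[\frac12,\frac34]$, define
$$a_c(x)=e^{\,n-n(x/c-1)^2},\qquad p_c(x,y)\propto e^{-txy}a_c(x)a_c(y).$$
The logarithm of $p_c$ is quadratic, so $p_c$ has maximal entropy given its mean and covariance matrix. We take $p=p_{1/2}$ and $q=p_{1/2+n^{-1/4}}$. All limits below hold for both values of $c$.

*Step 1: the limit distribution.* On $[0,1]$ we have $0\le\log a_c(x)\le4nx$. Let
$$\alpha(du)=\frac{a_c(u)-1}{Wu}\,du,\qquad I_c=\{u:|u/c-1|\le n^{-1/3}\}.$$
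The Gaussian integral gives $\alpha(I_c)\to1$. Outside $I_c$ we have $(a_c(u)-1)/u\le4n\,a_c(u)\le4ne^{n-n^{1/3}}$, so $\alpha([0,1]\setminus I_c)\to0$.

Let $(X,Y)$ have density $p_c$, and put $U=\max\{X,Y\}$ and $V=tXY$. By symmetry and a change of variables, the law of $(U,V)$ is proportional to
$$e^{-v}\,a_c\Big(\frac v{tu}\Big)\,\mathbb 1_{\{\sqrt{v/t}\le u\le1\}}\Big(\frac{du}{Wu}+\alpha(du)\Big)dv,\qquad v>0.$$
The factor $a_c(v/(tu))$ lies between $1$ and $\exp(4n\sqrt{v/t})$. This upper bound tends to $1$ for fixed $v$, and it is at most $e^{(1+v)/2}$ for large $n$. For fixed $v$, the measure $du/(Wu)$ on $[\sqrt{v/t},1]$ has mass $(\gamma-\frac{\log v}{2W})_+$ and converges weakly to $\gamma\delta_0$.

We apply dominated convergence in $v$, with a multiple of $(1+v)(1+|\log v|)e^{-v/2}$ as majorant. It gives
$$U\Rightarrow\frac{\gamma\delta_0+\delta_{1/2}}{1+\gamma},\qquad\Pr(U\in I_c)\to\frac1{1+\gamma},\qquad\mathrm E\,V\to1.\tag{11}$$
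Since $\min\{X,Y\}\le\sqrt{V/t}$, both $p$ and $q$ converge weakly to
$$\nu=\frac1{1+\gamma}\Big(\gamma\delta_{(0,0)}+\tfrac12\delta_{(1/2,0)}+\tfrac12\delta_{(0,1/2)}\Big).$$

*Step 2: the $L^1$-difference.* The two intervals $I_c$ are disjoint for large $n$. By Eq. (11),
$$\liminf_{n\to\infty}\|p-q\|_{L^1}\ge2\,\frac{1-\gamma}{1+\gamma}.$$

*Step 3: the moments.* Let $S=S_0+bxy$ be nonnegative on the square, where $S_0\in\operatorname{Span}(1,x,x^2,y,y^2)$. Let $\|S_0\|$ be the $\ell_1$-norm of the coefficients of $S_0$.

The polynomial $S_0$ is nonnegative on the two edges where $xy=0$. Suppose a polynomial in the span has this property and has zero integral under $\nu$. On each edge it then has a zero at $0$ and a double zero at $\frac12$, so it vanishes identically. By compactness, $\int S_0\,d\nu\ge c_\gamma\|S_0\|$ for some $c_\gamma>0$.

Moreover, $S(1,1)\ge0$ gives $b\ge-\|S_0\|$. Therefore
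$$\Lambda(S):=\int S_0\,d\nu+\frac bt\ \ge\ \Big(c_\gamma-\frac2t\Big)\|S_0\|+\frac{|b|}t.$$
By Step 1, both $\int Sp$ and $\int Sq$ equal $\Lambda(S)+o(1)(\|S_0\|+|b|/t)$, uniformly in $S$. So both equal $(1+o(1))\Lambda(S)$, and $d_{\rm R}^{\rm mix}(p,q)\to0$. It remains to choose $\gamma$ small and then $n$ large. ∎

### 6.7 Sample Moments and the Learning Bound

The obstacle is that $\hat p$ may have very high peaks at sample points. We first show that such peaks carry the mass of those points.

**Lemma 4.** *Let $\nu$ be a nondegenerate probability measure on $[0,1]$, and let $g=\nu^*$. For a finite set $Z\subset[0,1]$ and radii $r_z>0$, put $E=[0,1]\cap\bigcup_{z\in Z}[z-r_z,z+r_z]$. Then*
$$\int_Eg\ \ge\ \nu(Z)-\sum_{z\in Z}\frac{(3m)^{10}}{r_z\,g(z)}.$$

**Proof.** Construct $K$ and $\ell$ from the moments of $\nu$. Lemma 3 with $\mu'=\mu$ gives $\ell\le(3m)^8/g$. It therefore suffices to prove the inequality with summands $8m^2\ell(z)/r_z$. That inequality is trivial unless $Z\neq\varnothing$ and $2m^2\ell(z)\le r_z<1$ for all $z$, which we now assume. In particular, there are at least two cells.

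Fix $z\in Z$. By Lemma 2(c), there are points $y,y'$ within distance $\ell(z)$ of $z$ and a normalized $S$ with
$$S(y)-S(y')\ge K(y)-K(y')\ge1.$$
If $z+r_z\le1$, let $z_+$ maximize $K$ on $[z,z+r_z]$. Applying Eq. (6) on this interval, from $z$ to $y$ and from $z$ to $y'$, gives
$$1\le K(z_+)\big(e^{2m^2\ell(z)/r_z}-1\big)\le K(z_+)\,\frac{4m^2\ell(z)}{r_z}.$$
By Lemma 1(c), the masses of $[0,z_+]$ under $\nu$ and $g$ differ by at most $4m^2\ell(z)/r_z$. If $z+r_z>1$, the same holds with $z_+=1$.

In the same way we find $z_-\in[z-r_z,z]\cap[0,1]$ with this bound for $[0,z_-)$. The set $\bigcup_z[z_-,z_+]$ contains $Z$ and lies in $E$. Its components have left endpoints among the $z_-$ and right endpoints among the $z_+$. Adding the errors at these endpoints proves the claim. ∎

Next we show that the peaks can be cut at a level that does not depend on the sample, while the likelihood stays almost as large as that of $p^*$.

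**Lemma 5.** *Let $p$ be a density on $[0,1]$, and construct $\ell$ from its moments. Let $\nu$ be the empirical measure of $k>m$ distinct points, let $g=\nu^*$, and put $D=4k^4(3m)^{20}$. Then*
$$\int\log\min\{g,D/\ell\}\,d\nu\ \ge\ \int\log p^*\,d\nu-\frac3k.$$

**Proof.** Let $Z$ be the set of sample points with $c_z:=\log(g(z)\ell(z)/D)>0$. Put $s_z=k^2(3m)^{10}/g(z)$ and
$$\psi_z(x)=\Big(c_z-2\log_+\frac{|x-z|}{s_z}\Big)_+,\qquad\psi=\max_{z\in Z}\psi_z,$$
with $\psi=0$ if $Z$ is empty.

For $t>0$, the set $\{\psi\ge t\}$ is the union of the intervals of radius $s_ze^{(c_z-t)/2}$ around the points $z$ with $c_z\ge t$. Applying Lemma 4 and integrating over $t$ gives
$$\int\psi g\ge\sum_{z\in Z}\int_0^{c_z}\Big(\frac1k-\frac{e^{(t-c_z)/2}}{k^2}\Big)dt\ge\frac1k\sum_{z\in Z}c_z-\frac2k.$$

On the other hand,
$$s_ze^{c_z}=\frac{\ell(z)}{4k^2(3m)^{10}}<\frac{\ell(z)}{9m^2}.$$
By Lemma 2(d), $\psi_z$ is thus supported in the cell of $z$ and its neighbours. There, Lemmas 2(d) and 3 give $p^*\le(3m)^{10}/\ell(z)$. Since $\int_{\{\psi_z>0\}}e^{\psi_z}dx\le4s_ze^{c_z}$, we obtain
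$$\int e^\psi p^*\le1+\frac{|Z|}{k^2}\le1+\frac1k.$$

Finally, $\log(g/p^*)\in\mathbb R_m[x]$ has the same integral under $\nu$ and $g$. The Gibbs variational inequality therefore yields
$$\int\log\frac g{p^*}\,d\nu=d_{\rm KL}(g,p^*)\ge\int\psi g-\log\int e^\psi p^*\ge\frac1k\sum_{z\in Z}c_z-\frac3k.$$
Cutting $g$ at $D/\ell$ lowers $\int\log g\,d\nu$ by exactly $\frac1k\sum_zc_z$, so the claim follows. ∎

**Proof of Theorem 4.** We first show that, for $d=1$,
$$\mathrm E\,d_{\rm H}^2(p,\hat p)\le2d_{\rm KL}(p,p^*)+C\,\frac{m\log^2k}k.\tag{12}$$
Let $\nu$ be the empirical measure, and put $\eta=d_{\rm H}(p,\hat p)$ and $\hat\epsilon=\int\log(p/p^*)\,d\nu$. Let $K$ and $\ell$ belong to $p$.

*Step 1: a lower bound.* By the Cauchy–Schwarz inequality, Eq. (7) and Lemma 1(b),
$$\int\sqrt{Dp/\ell}\le\Big(\int\frac D{K\ell}\cdot\int Kp\Big)^{1/2}\le\sqrt{16D(m+1)}.$$
Put $B=\log(16D(m+1)k^4)$, so that $2\le B\le C\log k$. By Markov's tail bound, a point drawn from $p$ satisfies $D/\ell>e^Bp$ with probability at most $k^{-2}$.

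On $\{p>0\}$, define $\xi=\log(\hat p/p)$ and $\bar\xi=\max\{-2,\min\{\xi,B\}\}$. By Lemma 5 and a union bound, with probability at least $1-1/k$,
$$\int\bar\xi\,d\nu\ge-\hat\epsilon-\frac3k.\tag{13}$$

*Step 2: an upper bound.* The elementary inequalities $\bar\xi\le2(e^{\xi/2}-1)$ and $|\bar\xi|\le4|e^{\xi/2}-1|$ give
$$\int\bar\xi\,p\le-\eta^2,\qquad\int\bar\xi^2p\le16\eta^2.$$

Consider the subsets $\{R>\log p\}$ and $\{R<\log p\}$ of $\{p>0\}$, where $R\in\mathbb R_m[x]$. They form two classes of VC-dimension at most $m+1$ [19]. We apply the relative deviation inequalities of Vapnik and Chervonenkis [5, Theorem 5.1]. With probability at least $1-1/k$, all these sets $A$ satisfy
$$|\nu(A)-p(A)|\le\beta\sqrt{p(A)}+\beta^2,\qquad\beta^2=\frac{Cm\log k}k.$$
For every $t>0$, the right-hand side is at most $t\,p(A)/16+4\beta^2/t+\beta^2$.

Use this bound for $A=\{\bar\xi>t\}$ and $A=\{\bar\xi<-t\}$ when $1/k\le t\le B$, and use the trivial bound $1$ when $t<1/k$. Integration over $t$ gives
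$$\int\bar\xi\,d\nu\le\int\bar\xi\,p+\frac1{32}\int\bar\xi^2p+2\beta^2\big(4\log(Bk)+B\big)+\frac2k\le-\frac{\eta^2}2+C\,\frac{m\log^2k}k.\tag{14}$$

*Step 3: the expectation.* By Eqs. (13) and (14), $\eta^2\le2\hat\epsilon_++Cm\log^2k/k$ with probability at least $1-2/k$. Always $\eta^2\le2$. Moreover, $\mathrm E\,\hat\epsilon=d_{\rm KL}(p,p^*)$ and $\mathrm E\,\hat\epsilon_-\le\frac1k\mathrm E\,e^{-k\hat\epsilon}\le\frac1k$. This proves Eq. (12).

*Step 4: general $d$.* Let $\bar p$ be the product of the marginals of $p$. The chain rule [9] gives
$$d_{\rm KL}(p,\bar p)+\sum_id_{\rm KL}(p_i,p_i^*)=d_{\rm KL}(p,p^*)\le\epsilon.$$
The squared Hellinger distance is bounded by $d_{\rm KL}$ and is subadditive over products [10]. Hence
$$d_{\rm H}^2(p,\hat p)\le2d_{\rm KL}(p,\bar p)+2\sum_id_{\rm H}^2(p_i,\hat p_i).$$
Taking expectations and applying Eq. (12) in each coordinate finishes the proof. ∎

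**Proof of Theorem 5.** By [3], in the form given in [21, Subsection 2.3.3],
$$\int|f-l_q|\,q\le\int|f-l_p|\,p+\|p-q\|_{L^1}+\lambda^*.$$
The losses $|f-l_p|$ take values in $[0,1]$ and have no more restrictions to a finite set than $\mathcal F$ has. The standard VC bound [5, 7] therefore bounds the source risk by the first two terms of the claim, with probability at least $1-\delta/2$.

Next,
$$\|p-q\|_{L^1}\le\|\hat p-\hat q\|_{L^1}+2d_{\rm H}(p,\hat p)+2d_{\rm H}(q,\hat q).$$
The first summand is bounded by Eq. (4), applied to $X_p$ and $X_q$. By Theorem 4, the sum of the other two has second moment at most $C(\epsilon+dm\log^2k/k)$. Markov's tail bound, with failure probability $\delta/2$, gives the last term of the claim. ∎

## 7 Discussion

For marginal moments, nearly maximal entropy is the only condition on the densities that moment-based domain adaptation needs, provided the moments are compared in relative terms. The resulting bound is uniform over the whole moment space, and its dependence on the moment distance has the optimal exponent. Theorem 3 shows that this is not a general property of exponential families. It also gives a reason beyond computational cost to prefer marginal moments.

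Three questions remain open. We do not know whether the factor $\log(3m)$ in Theorem 1 can be replaced by a constant. We have not determined which families of mixed monomials admit uniform stability. Finally, Theorem 5 certifies a small target risk when the observed value $d_{\rm R}(X_p,X_q)$ is small, but it does not show that training can make this value small. The behaviour of $d_{\rm R}$ as a regularizer for neural networks has yet to be tested.
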